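# Exponential Lower Bounds for Restricted Boltzmann Machines with Unrestricted Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted Boltzmann machines (RBMs) can approximate every distribution on $\{0,1\}^n$, but the known exponential lower bounds on their size for simple targets assume bounded weights or an unproved complexity hypothesis. We study two questions without either assumption. Can a second hidden layer save exponentially many units? And can a small RBM, which is a product of mixtures, reproduce a small mixture of products? We settle both for representability, that is, approximation to arbitrary accuracy. Almost every mixture of $O(n)$ product distributions needs $2^{\Omega(n)}$ hidden units. So does almost every deep Boltzmann machine with $O(n)$ units in its first hidden layer and a *single* unit in its second. At any superlinear size the bound becomes $2^{(1-o(1))n}$, which has the optimal exponent. These bounds hold even for complex weights. The proof differentiates the target with respect to its own parameters and shows that an RBM confines these derivatives to a small subspace. We also prove a finite-accuracy version. Finally, we show that RBMs simulate one-hidden-layer threshold and ReLU networks with polynomial overhead, so a superpolynomial bound at constant accuracy would be a circuit lower bound.

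## 1 Introduction

The restricted Boltzmann machine (Smolensky, 1986; Freund & Haussler, 1991) is a basic latent-variable generative model. It is also the building block of deep belief networks (Hinton et al., 2006) and deep Boltzmann machines (Salakhutdinov & Hinton, 2009). With $2^{n-1}-1$ hidden units it approximates every distribution on $n$ bits arbitrarily well (Montúfar & Ay, 2011). Counting parameters shows that most distributions need exponentially many units, but it says little about a target that has few parameters itself. This leaves two questions.

The first concerns *depth:* is there a small deep model that no small RBM can represent? Martens et al. (2013) proved an exponential lower bound for a simple distribution, assuming an upper bound on the weights. The assumption matters, because the standard representation results let the weights tend to infinity.

The second concerns *mixing:* Montúfar & Morton (2015) showed that a mixture of product distributions needs exponentially many components to contain an RBM. Does the converse simulation have polynomial cost? It does for components with disjoint supports (Montúfar et al., 2011). To our knowledge, no superpolynomial lower bound was known for overlapping components.

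We prove that both simulations have exponential cost. The hard targets are elementary: split the bits into blocks, assign a positive number to each configuration of each block, and let the probability of a string be proportional to the sum of its numbers.

**Contributions.**

1. *Rank Criterion:* We bound the size of an RBM from below by the rank of a matrix of derivatives of the target family. The bound allows diverging and complex weights (Theorem 3.2).
2. *Exponential Separations:* Mixtures, deep Boltzmann machines and deep belief networks with nearly linearly many components or units need $2^{(1-o(1))n}$ RBM units (Theorem 3.3). For fixed $k$, mixtures of $k$ products need $\Omega((n/\log n)^{k-2})$ units (Theorem 3.4).
3. *Finite Accuracy:* Below the exponential size, total variation error $\tau$ requires $\Omega(\log(1/\tau)/n^3)$ units (Theorem 3.5).
4. *Simulation:* An RBM simulates any threshold or ReLU unit, with an output weight of either sign, using $O(n^4\log n)$ hidden units (Theorem 4.1). This identifies the constant-accuracy problem, which we do not resolve, with a problem about threshold circuits.

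**Organization.** Section 2 defines the models. Section 3 gives the lower bounds and Section 4 the simulation. Complete proofs are in Appendices B–D.

**Related Work.** Unlike the bound of Martens et al. (2013), ours places no condition on the weights, although theirs tolerates much larger error. Gao & Duan (2017) separate complex RBMs from deep Boltzmann machines under complexity assumptions, using targets that are hard to evaluate. Our separation is unconditional, and our targets are easy to evaluate. The rank argument adapts the partial derivative method of Nisan & Wigderson (1997). Appendix A gives further comparisons and credits.

## 2 Setup & Problem Formulation

Let $X=\{0,1\}^n$ and $\operatorname{sp}(z)=\log(1+e^z)$. Unless stated otherwise, $\ell$ denotes a real affine function on $X$. The model $\mathrm{RBM}_{n,m}$ consists of the distributions
$$q(x)\propto\exp\Big(\ell_0(x)+\sum_{j=1}^m\operatorname{sp}(\ell_j(x))\Big).$$
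As is customary (Montúfar et al., 2011), $m$ hidden units *represent* $p$ if $p$ lies in the closure of $\mathrm{RBM}_{n,m}$. We compare RBMs with three models.

- A *mixture of $k$ products* is proportional to $\sum_{j=1}^k e^{\ell_j(x)}$.
- A *deep Boltzmann machine* (DBM) with hidden layers of sizes $(k,1)$ is proportional to
$$\sum_{h\in\{0,1\}^k}\ \sum_{g\in\{0,1\}}\exp\Big(\ell_0(x)+\sum_{j=1}^k h_j(\ell_j(x)+a_jg)+cg\Big).$$
Deleting the unit $g$ leaves an RBM with $k$ hidden units.
- A *deep belief network* (DBN) with hidden layers of sizes $(k,k+1)$ draws $h$ from a member of $\mathrm{RBM}_{k,k+1}$. It then draws the bits $x_i$ independently, with log-odds affine in $h$.

"Almost every" refers to Lebesgue measure on the parameters.

Our lower bounds apply to a larger set than the closure of $\mathrm{RBM}_{n,m}$. Put $d=(m+1)(n+1)$. For $u=(u_{ji})\in\mathbb C^d$, with the convention $0^0=1$, define
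$$y_j(x)=u_{j0}\prod_{i=1}^n u_{ji}^{x_i},\qquad Q_u(x)=y_0(x)\prod_{j=1}^m\big(1+y_j(x)\big).$$
Let $\mathcal V_{n,m}\subseteq\mathbb C^X$ be the Euclidean closure of $\{Q_u:u\in\mathbb C^d\}$.

**Lemma 2.1.** *The set $\mathcal V_{n,m}$ is closed under scaling and contains every distribution represented by $m$ hidden units. It is the common zero set of a collection of polynomials with rational coefficients. If $p_w$ is analytic in $w\in\mathbb R^N$ and some limit of members of this family lies outside $\mathcal V_{n,m}$, then $p_w\notin\mathcal V_{n,m}$ for almost every $w$.*

The proof is in Appendix B.1. We write $\mathcal P_t$ for the complex polynomials of degree at most $t$, viewed as functions on $X$. For $t\le n/2$,
$$N_t:=\dim\mathcal P_t=\sum_{i\le t}\binom ni\le 2^{\mathsf h(t/n)n},$$
where $\mathsf h$ is the binary entropy. The principal complex logarithm is denoted $\operatorname{Log}$.

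## 3 Theoretical Analysis

We first describe how an RBM can move when its weights move. We then exhibit targets that move in far more directions.

### 3.1 Derivative Spaces & the Rank Criterion

Fix $1\le t\le n/3$. Call a curve $s\mapsto u(s)\in\mathbb C^d$, with $s$ real, *regular* if it is $C^t$ near $0$ and each coordinate is either nonzero at $0$ or identically zero near $0$.

**Proposition 3.1 (Derivative Space of an RBM).** *Suppose that $Q_u$ has no zero on $X$. There is a subspace $V_u\subseteq\mathbb C^X$ of dimension at most $(2m+1)N_t$ with the following property. For every regular curve with $u(0)=u$, the Taylor coefficients of orders $1,\dots,t$ of $s\mapsto\operatorname{Log}(Q_{u(s)}/Q_u)$ at $0$ belong to $V_u$.*

The proof is in Appendix B.2. The space depends on the base point $u$ but not on the curve, and the dimension bound does not involve the magnitude of the weights.

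Call a family $(P_\theta)_{\theta\in\mathbb R^K}$ of functions on $X$ *admissible* if each $P_\theta(x)$ is a real polynomial in $\theta$ of degree at most $n+1$ and is at least $1$ on $U=[1,2]^K$. Let $J(\theta)$ be the matrix with rows indexed by $X$ whose columns are all partial derivatives of $\log P_\theta$ in $\theta$ of orders $1,\dots,t$. Its entries are rational functions. Its rank therefore attains its maximum, the *generic rank*, almost everywhere.

**Theorem 3.2 (Rank Criterion).** *Let $(P_\theta)$ be admissible and let $\theta$ be uniform on $U$. Put $D=(2d+1)^{2d+1}$ and $\Lambda=C_0t^3(K+1)^t2^nD^5$, where $C_0$ is a sufficiently large absolute constant.*

*(a) Let $\epsilon>0$ and $0<\delta\le1$. With probability at least $1-\Lambda(\epsilon/\delta)^{1/t}$, either $P_\theta$ is at Euclidean distance at least $\epsilon$ from $\mathcal V_{n,m}$, or $J(\theta)$ is entrywise within $\delta$ of a complex matrix of rank at most $(2m+1)N_t$.*

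*(b) If the generic rank of $J$ exceeds $(2m+1)N_t$, then $P_\theta\notin\mathcal V_{n,m}$ almost surely.*

*Proof Sketch.* We choose approximating weights as an algebraic function of $\theta$ whose degree does not depend on their magnitude. An algebraic function of bounded degree can be small while having a large derivative only on a set of small measure. Hence, at most $\theta$, closeness of the functions forces closeness of their derivatives, and Proposition 3.1 applies. Appendices B.3 and B.4 contain the full proof. ∎

### 3.2 Comparison with Mixtures and Deep Models

Let $3\le b\le n$ and suppose that $t=\lceil n/b\rceil\le n/3$. Partition the coordinates into nonempty blocks $I_1,\dots,I_t$ of size at most $b$. Introduce one parameter $\theta_{i,y}$ for each block $i$ and each $y\in\{0,1\}^{I_i}$. There are $K\le t2^b$ parameters. Define
$$A_\theta(x)=\sum_{i=1}^t\theta_{i,x_{I_i}},\qquad B_\theta(x)=1+\prod_{i=1}^t\theta_{i,x_{I_i}},\qquad m_*=\frac12\Big(\frac{2^n}{N_t}-1\Big).$$
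For positive $\theta$, the normalization of $A_\theta$ is a mixture of $K$ fixed uniform distributions on subcubes, in which only the mixture weights vary. The normalization of $B_\theta$ mixes the uniform distribution with a distribution whose blocks are independent.

**Theorem 3.3 (Exponential Separation).** *Let $m<m_*$ and $k\ge K$. Each of the following lies outside $\mathcal V_{n,m}$, and so is not represented by $m$ hidden units:*

1. *the normalizations of $A_\theta$ and $B_\theta$, for every positive $\theta$ whose coordinates are algebraically independent over $\mathbb Q$;*
2. *almost every mixture of $k$ products;*
3. *almost every DBM with hidden layers of sizes $(k,1)$;*
4. *almost every DBN with hidden layers of sizes $(k,k+1)$.*

*Proof Sketch.* For $y\in X$, differentiate once in each of $\theta_{1,y_{I_1}},\dots,\theta_{t,y_{I_t}}$. Only the value at $x=y$ depends on all these parameters. Thus $J$ contains a diagonal matrix of order $2^n$. Appendix C.1 contains the full proof. ∎

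By the Lindemann–Weierstrass theorem, the parameters $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\dots$, one for each of the first $K$ primes, give an explicit instance of item 1. The block size trades the size of the target against the strength of the bound.

**Case 1: Linear Size.** If $b=4$ divides $n$, then $K=4n$ and $2m_*+1\ge2^{0.188n}$. Attaching one second-layer unit to an RBM with $4n$ hidden units therefore already has exponential cost.

**Case 2: Superlinear Size.** If $k/n\to\infty$, let $b\to\infty$ slowly enough that $K\le k$. Then $m_*=2^{(1-o(1))n}$. The exponent is optimal, since $2^{n-1}-1$ units represent every distribution.

**Case 3: Quadratic Size.** If $b=\lfloor\log_2n\rfloor$, then $K\le n^2$ and $m_*=2^{n-O(n\log\log n/\log n)}$.

**Few Components.** A mixture of two products is an RBM with one hidden unit. Each further component raises the exponent of our lower bound by one.

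**Theorem 3.4 (Mixtures of Fixed Size).** *For every $k\ge3$ there is $c_k>0$ such that, for all large $n$, almost every mixture of $k$ products needs at least $c_k(n/\log n)^{k-2}$ hidden units.*

Consequently, RBMs of polynomial size can represent all mixtures of $k(n)$ products only if $k(n)$ is bounded.

### 3.3 Finite Accuracy

Part (a) of the rank criterion also controls how quickly the error can decrease with the size.

**Theorem 3.5 (Accuracy versus Size).** *There is an absolute constant $C$ with the following property. Let $\theta$ be uniform on $[1,2]^K$ and let $p_\theta\propto A_\theta$. With probability at least $1-2^{-n}$, simultaneously for all $1\le m<m_*$,*
$$\inf_{q\in\mathrm{RBM}_{n,m}}\mathrm{TV}(p_\theta,q)\ge(mn)^{-Ctmn}.$$

On this event, an RBM with $m\ge1$ hidden units and error at most $\tau$ has $m\ge\min\{m_*,\,\Omega(\log(1/\tau)/n^3)\}$, whatever its weights.

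## 4 Coarse Accuracy: Simulation by Gating

For $f:X\to\mathbb R$, let $\operatorname{size}(f)$ be the least $m$ such that $f$ is a pointwise limit of functions $\ell_0+\sum_{j\le m}\operatorname{sp}(\ell_j)$. Then $\operatorname{size}(f)$ hidden units represent the distribution proportional to $e^f$.

Every softplus term here has coefficient $+1$. One might hope to use this convexity to prove lower bounds at constant accuracy. The next result shows that large weights remove the sign restriction for threshold and ReLU units.

**Theorem 4.1 (Simulation of Signed Units).** *For $n\ge2$ and arbitrary real affine functions $\ell_j,\ell_j'$,*
$$\operatorname{size}\Big(\sum_{j=1}^M\mathbf 1\{\ell_j>0\}\,\ell_j'\Big)=O(Mn^4\log n).$$

*Proof Sketch.* Adding a large multiple of an integer linear form $z$ to the input of a unit confines its nonlinearity to one level set of $z$. This leaves an unwanted function of $z$. We cancel it by gating on the form obtained by deleting the last binary digit of each weight of $z$, and repeat until no digits remain. Appendix D contains the full proof. ∎

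A *threshold sum* of size $M$ is a real linear combination of $M$ functions of the form $\mathbf 1\{\ell>0\}$.

**Corollary 4.2 (Equivalence with Threshold Sums).**

*(a) A threshold sum $f$ of size $M$ has $\operatorname{size}(f)=O(Mn^4\log n)$. Conversely, if $\operatorname{size}(f)\le m$, with $m\ge1$ and $0<\epsilon\le 1$, then $f$ is uniformly within $\epsilon$ of a threshold sum of size $O(mn+m^2/\epsilon)$.*

*(b) Suppose that every language in $\mathsf P$ has threshold sums of polynomial size. Let $P:X\to(0,\infty)$. If a Boolean circuit of size $S\ge n$ computes $\log P$ in fixed-point binary with error at most $\tau$, then $S^{O(1)}$ hidden units represent a distribution within total variation $2\tau$ of the normalization of $P$.*

**Scope of the Lower Bounds.** For the target of Theorem 3.5, one can take $S=\operatorname{poly}(K,n,\log(1/\tau))$. A lower bound superpolynomial in these quantities would therefore give a language in $\mathsf P$ without polynomial-size threshold sums. We know of no such result; the bounds of Williams (2018) concern nondeterministic classes. We do not claim an exponential lower bound at constant accuracy.

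## 5 Conclusion

An RBM needs exponentially many hidden units to represent a generic mixture of linearly many products, or to absorb a single unit placed above its hidden layer. Neither statement requires a bound on the weights or a complexity assumption. Together with the theorem of Montúfar & Morton (2015), this shows that mixtures of products and products of mixtures can each be exponentially more compact than the other. Two questions remain: whether three mixture components already force exponential size, and whether the circuit lower bound of Section 4 holds.

## A Extended Related Work

**Representational Power.** Universal approximation bounds were obtained by Freund & Haussler (1991), Younes (1996), Le Roux & Bengio (2008), Montúfar & Ay (2011) and Montúfar & Rauh (2017). Cueto et al. (2010) studied the RBM as an algebraic variety. Montúfar (2018) surveys this literature, and Reinhart & De les Coves (2026) is a recent study of efficient representation. A comparison of dimensions cannot prove Theorem 3.3, because the target families have polynomial dimension.

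**Rank Methods.** Nisan & Wigderson (1997) differentiate a polynomial in its inputs. Our inputs are Boolean, so we differentiate in the parameters of the target, on which the simulating weights may depend nonlinearly. Separations for almost all parameters, at arbitrary accuracy, were proved for tensor decompositions by Cohen et al. (2016). They use the rank of a flattening of the tensor itself. That rank is at most $k$ for a mixture of $k$ products, so it cannot detect our examples.

**Algebraic Tools.** The subdivision argument in Lemma B.1 follows the approach of Yomdin (1987) and Bombieri & Pila (1989). Adding high even powers to obtain finitely many critical points is a standard device in real algebraic geometry (Basu et al., 2006).

**Simulation of Large Weights.** Martens et al. (2013) showed that symmetric functions need only $O(n^2)$ hidden units. We rederive this as the first step of Theorem 4.1. Truncating weights one binary digit at a time comes from simulations of threshold gates (Goldmann et al., 1992; Hofmeister, 1996).

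## B Fundamental Theory (The Rank Criterion)

We use the following standard facts.

- Sets and functions defined by first-order formulas over the ordered field $\mathbb R$ are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A semialgebraic function of one variable is analytic outside a finite set (Basu et al., 2006).
- *Bézout's inequality* (Heintz, 1983). For a system of nonconstant complex polynomial equations, the degrees of the irreducible components of the solution set sum to at most the product of the degrees of the equations. The closure of a linear image of an irreducible variety has no larger degree than the variety.

### B.1 Proof of Lemma 2.1

Scaling $u_{00}$ scales $Q_u$. Every member of $\mathrm{RBM}_{n,m}$ equals $Q_u$ for a positive $u$: exponentiate the weights and absorb the normalizing constant into $u_{00}$.

By Chevalley's theorem, the image of $u\mapsto Q_u$ is constructible, so its Euclidean and Zariski closures agree. The map has integer coefficients, so the ideal of its image is generated by rational polynomials.

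Suppose that a limit of members of $(p_w)$ lies outside the closed set $\mathcal V_{n,m}$. Then some member does too. Hence, for some polynomial $F$ vanishing on $\mathcal V_{n,m}$, the analytic function $w\mapsto F(p_w)$ is not identically zero. Its zero set has measure zero. ∎

### B.2 Proof of Proposition 3.1

Let $y_j$ be the monomials at the base point $u$. Since $Q_u$ has no zero, $y_0(x)\ne0$ and $1+y_j(x)\neq0$ for all $x$ and all $j\ge1$. Define functions $a_{ji}$ on $X$ by the expansion at $\zeta=0$
$$\operatorname{Log}\frac{1+y_j(x)e^\zeta}{1+y_j(x)}=\sum_{i\ge1}a_{ji}(x)\zeta^i.$$
They depend only on $u$. Set
$$V_u=\mathcal P_1+\sum_{j=1}^m\sum_{i=1}^t a_{ji}\,\mathcal P_i .$$

Take a regular curve through $u$. Put $\lambda_{ji}(s)=\operatorname{Log}(u_{ji}(s)/u_{ji})$ if $u_{ji}\ne0$, and $\lambda_{ji}(s)=0$ otherwise. Let
$$L_j(s,x)=\lambda_{j0}(s)+\sum_{i=1}^n\lambda_{ji}(s)x_i.$$
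By regularity, the $j$th monomial along the curve equals $y_j(x)e^{L_j(s,x)}$ for small $s$. Since $L_j(0,x)=0$,
$$\operatorname{Log}\frac{Q_{u(s)}(x)}{Q_u(x)}=L_0(s,x)+\sum_{j=1}^m\sum_{i=1}^t a_{ji}(x)L_j(s,x)^i+o(s^t).$$
Each Taylor coefficient in $s$ of $L_j(s,\cdot)^i$ belongs to $\mathcal P_i$. This proves the containment.

For $1\le j\le n/3$ we have $\binom n{j-1}\le\frac12\binom nj$. Summing over $j\le i$ gives $N_{i-1}\le N_i/2$ for $1\le i\le t$. Therefore
$$\dim V_u\le N_1+m\sum_{i=1}^tN_i\le(2m+1)N_t.\qquad∎$$

### B.3 Small Algebraic Functions

**Lemma B.1.** *Let $R\in\mathbb R[s,y]$ be nonzero and of degree at most $D$, and let $0<\epsilon\le\eta$. Call $s_0\in\mathbb R$ exceptional if some real analytic function $f$ near $s_0$ satisfies*
$$R(s,f(s))\equiv0,\qquad |f(s_0)|\le\epsilon,\qquad |f^{(i)}(s_0)|>i!\,\eta\ \text{ for some }1\le i\le t.$$
*The exceptional set has length $O(t^2D^5(\epsilon/\eta)^{1/t})$, with an absolute implied constant.*

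*Proof.* We may assume that $R$ is squarefree. We may also assume that it has positive degree in $y$, since otherwise no such $f$ exists. Remove the $O(D^2)$ real zeros of its leading coefficient and its discriminant with respect to $y$. Over each remaining interval, the real zero set of $R$ consists of at most $D$ disjoint analytic graphs, on which $\partial_yR\ne0$. There are $O(D^3)$ graphs in total.

Fix one such graph $f$ and an order $i\le t$. Implicit differentiation and induction give
$$f^{(i)}(s)=\frac{R_i(s,f(s))}{(\partial_yR)(s,f(s))^{2i-1}},\qquad\deg R_i\le(2i-1)D.$$
By analyticity, the graph lies on a single irreducible complex factor of $R$. By Bézout's inequality, each of the four equations $f=\pm\epsilon$ and $f^{(i)}=\pm i!\eta$ either holds identically on the graph or has at most $2tD^2$ solutions there. Thus the set $\{|f|\le\epsilon,\ |f^{(i)}|>i!\eta\}$ is a union of $O(tD^2)$ points and intervals.

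Suppose that this set contains a closed interval of length $a>0$. The $i$th finite difference of $f$ across that interval, with step $a/i$, has absolute value at most $2^i\epsilon$. By the mean value theorem, it equals $(a/i)^if^{(i)}(s')$ for some $s'$ in the interval. Since $i!\ge(i/e)^i$,
$$a\le2e(\epsilon/\eta)^{1/i}\le2e(\epsilon/\eta)^{1/t}.$$
Sum over the intervals, the $t$ orders and the $O(D^3)$ graphs. ∎

### B.4 Proof of Theorem 3.2

Set $\eta=\delta/(t2^{t+3})$, so that $(\epsilon/\eta)^{1/t}\le16(\epsilon/\delta)^{1/t}$. If $\epsilon>\eta$, part (a) is vacuous once $C_0\ge16$. Assume $\epsilon\le\eta$.

**1. Choosing the Weights.** Identify $u\in\mathbb C^d$ with its real coordinates $\xi\in\mathbb R^{2d}$. For $\gamma>0$, define
$$\Phi_\gamma(\theta,\xi)=\|Q_u-P_\theta\|_2^2+\gamma\sum_{i=1}^{2d}\xi_i^{2d+2}.$$
The first term is a real polynomial of degree at most $2d$ in $(\theta,\xi)$. For each $\theta\in\mathbb R^K$, the minimizers in $\xi$ form a nonempty compact set. Let $u(\theta)$ be the lexicographically least one. This is a semialgebraic function of $\theta$.

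As $\gamma\downarrow0$, the sets
$$G_\gamma=\{\theta\in U:\min_\xi\Phi_\gamma(\theta,\xi)<\epsilon^2\}$$
increase to $\{\theta\in U:\operatorname{dist}(P_\theta,\mathcal V_{n,m})<\epsilon\}$. It therefore suffices to fix $\gamma$ and prove the rank conclusion on $G_\gamma$, outside a set of volume at most $\Lambda(\epsilon/\delta)^{1/t}$.

Define the relative errors
$$\rho_x(\theta)=\frac{Q_{u(\theta)}(x)}{P_\theta(x)}-1 .$$
On $G_\gamma$ we have $|\rho_x|\le\epsilon<1$, because $P_\theta\ge1$. In particular, $Q_{u(\theta)}$ has no zero there.

**2. Degree along a Line.** Fix $x$ and a line $\theta_0+sv$ that meets $U$. Let $f(s)$ be the real part of $\rho_x(\theta_0+sv)$. The imaginary part is handled in the same way.

The triple formed by $s$, the chosen minimizer $\xi$ and $y=f(s)$ solves the polynomial system
$$\partial_{\xi_i}\Phi_\gamma(\theta_0+sv,\xi)=0\quad(1\le i\le2d),\qquad yP_{\theta_0+sv}(x)=\operatorname{Re}Q_u(x)-P_{\theta_0+sv}(x).$$
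Here $\operatorname{Re}Q_u(x)$ is regarded as a polynomial in $\xi$. These are $2d+1$ equations of degree at most $2d+1$. Consider their complex solutions.

For fixed $s$, the $i$th critical equation sets a nonzero multiple of $\xi_i^{2d+1}$ equal to a polynomial of degree at most $2d-1$ in $\xi$. Looking at a coordinate of largest modulus shows that the solutions $\xi$ form a bounded set. A bounded complex algebraic set is finite. The last equation then determines $y$, except at the finitely many $s$ with $P_{\theta_0+sv}(x)=0$. So the whole solution set has dimension at most one.

By Bézout's inequality, its projection to the $(s,y)$-plane lies in the zero set of a nonzero polynomial of degree at most $D$. Taking real or imaginary parts of the coefficients gives a nonzero real polynomial $R$ of degree at most $D$ with $R(s,f(s))=0$. This degree bound does not depend on $\gamma$.

**3. Removing Bad Parameters.** Let $\mathcal D$ be the set of sums of between $1$ and $t$ standard basis vectors of $\mathbb R^K$, with repetition allowed. Then $|\mathcal D|\le(K+1)^t$. Call $\theta\in G_\gamma$ *bad for $v\in\mathcal D$* if either of the following holds:

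- the curve $s\mapsto u(\theta+sv)$ is not regular;
- for some $x$, a Taylor coefficient of order $1,\dots,t$ of $s\mapsto\rho_x(\theta+sv)$ has real or imaginary part larger than $\eta$ in absolute value.

The set of such $\theta$ is semialgebraic, hence measurable.

On each line parallel to $v$, the function $u$ is analytic and regular at all but finitely many points. Apply Step 2 and Lemma B.1 to the $2^{n+1}$ real and imaginary parts. The bad values of $s$ on the line have length $O(2^nt^2D^5(\epsilon/\eta)^{1/t})$.

The projection of $U$ onto $v^\perp$ has volume $\|v\|_1/\|v\|_2$. By Fubini's theorem, the set that is bad for $v$ has volume at most $\|v\|_1\le t$ times this length bound. A union bound over $\mathcal D$ gives total volume at most $\Lambda(\epsilon/\delta)^{1/t}$.

**4. Comparing Derivatives.** Let $\theta\in G_\gamma$ be bad for no direction, and put $V=V_{u(\theta)}$. Fix $v\in\mathcal D$ and $x\in X$. Let $T$ be the Taylor polynomial of degree $t$ of $s\mapsto\rho_x(\theta+sv)$. On the complex unit disc, $|T|\le(2t+1)\eta\le\frac12$, so $|\operatorname{Log}(1+T)|\le8t\eta$ there. By Cauchy's estimate, the Taylor coefficients of $\operatorname{Log}(1+\rho_x(\theta+sv))$ up to order $t$ have modulus at most $8t\eta$.

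Near $s=0$, up to a term independent of $s$,
$$\log P_{\theta+sv}(x)=\operatorname{Log}\frac{Q_{u(\theta+sv)}(x)}{Q_{u(\theta)}(x)}-\operatorname{Log}\big(1+\rho_x(\theta+sv)\big).$$
By Proposition 3.1, for $1\le q\le t$ the vector $\frac1{q!}\partial_v^q\log P_\theta$ is within $8t\eta$ of $V$ in the supremum norm. The space $V$ is the same for all $v$.

Finally, use the polarization identity
$$\partial_{i_1}\cdots\partial_{i_q}=\sum_{\emptyset\ne S\subseteq[q]}(-1)^{q-|S|}\frac1{q!}\partial_{v_S}^q,\qquad v_S=\sum_{j\in S}e_{i_j}\in\mathcal D.$$
It shows that every column of $J(\theta)$ is within $2^t\cdot8t\eta=\delta$ of $V$. This proves (a).

**5. Passing to the Limit.** Let $E=\{\theta\in U:P_\theta\in\mathcal V_{n,m}\}$. Fix $\delta=1/j$ and let $\epsilon\to0$ in (a). For almost every $\theta\in E$, the matrix $J(\theta)$ is then within $1/j$ of a matrix of rank at most $(2m+1)N_t$, for all $j\ge1$. Matrices of at most this rank form a closed set. Hence $\operatorname{rank}J(\theta)\le(2m+1)N_t$ almost everywhere on $E$. Under the hypothesis of (b), this inequality holds only on a null set, so $E$ is null. ∎

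## C Proofs of the Separations

### C.1 Proof of Theorem 3.3

**Item 1.** Both $A_\theta$ and $B_\theta$ are admissible. Let $P_\theta$ be either one, and consider the submatrix of $J$ given by
$$M_{x,y}(\theta)=\frac{\partial^t\log P_\theta(x)}{\partial\theta_{1,y_{I_1}}\cdots\partial\theta_{t,y_{I_t}}},\qquad x,y\in X.$$
If $x\ne y$, they differ on some block $I_i$. Then $P_\theta(x)$ does not involve $\theta_{i,y_{I_i}}$, so $M_{x,y}=0$. For $P=A$, the diagonal entries are
$$M_{y,y}=\frac{(-1)^{t-1}(t-1)!}{A_\theta(y)^t}.\tag{1}$$
For $P=B$, each diagonal entry is a rational function with value $1$ at $\theta=0$. In both cases the generic rank of $J$ is $2^n$, which exceeds $(2m+1)N_t$ because $m<m_*$.

By Theorem 3.2(b) and Lemma 2.1, some rational polynomial $F$ vanishes on $\mathcal V_{n,m}$ while $F(P_\theta)$ is not identically zero. Since $F(P_\theta)$ is a rational polynomial in $\theta$, it is nonzero whenever the coordinates of $\theta$ are algebraically independent. Normalization does not affect membership in $\mathcal V_{n,m}$.

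For the other items, Lemma 2.1 reduces the task to finding a distribution from item 1 in the closure of each model. Surplus components or units can be switched off by sending their biases to $-\infty$. Write $\Delta_{i,y}(x)$ for the Hamming distance between $x_{I_i}$ and $y$. It is an affine function of $x$.

**Item 2.** As $H\to\infty$,
$$\sum_{i,y}\exp\big(\log\theta_{i,y}-H\Delta_{i,y}(x)\big)\to A_\theta(x).$$

**Item 3.** Choose $0<\kappa<\min_{i,y}\theta_{i,y}$ and index the first hidden layer by the pairs $(i,y)$. Take
$$\ell_0=0,\qquad \ell_{i,y}=\log(\theta_{i,y}/\kappa-1)-H\Delta_{i,y},\qquad a_{i,y}=-H,\qquad e^c=\kappa^{-t}.$$
As $H\to\infty$, the terms with $g=0$ sum to $\kappa^{-t}\prod_i\theta_{i,x_{I_i}}$ in the limit. The terms with $g=1$ sum to $\kappa^{-t}$ in the limit. The total tends to $\kappa^{-t}B_\theta(x)$.

**Item 4.** An RBM with $k+1$ hidden units represents every distribution with at most $k$ support points (Le Roux & Bengio, 2008). In particular, it represents every distribution on the unit vectors of $\{0,1\}^k$. The directed layer can send these $k$ vectors to any $k$ strictly positive product distributions. So the closure of the DBN model contains every mixture of $k$ products, and hence the limit in item 2. ∎

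### C.2 Proof of Theorem 3.4

Use the admissible family
$$P_\theta(x)=1+\sum_{i=1}^{k-1}\theta_{i0}\prod_{j=1}^n\theta_{ij}^{x_j}.$$
Set $g=\lceil\log_2n\rceil$, $r=(k-1)g$ and $t=\lfloor n/(2r)\rfloor$. For large $n$, we have $1\le t\le n/3$ and $t<2^g$.

By the chain rule, the span of the derivatives of orders $1,\dots,t$ at a positive $\theta$ is unchanged if we use the coordinates $a_{ij}=\log\theta_{ij}$. In these coordinates,
$$\log P_\theta(x)=\Psi(z(x)),\qquad\Psi(z)=\log\Big(1+\sum_{i=1}^{k-1}e^{z_i}\Big),\qquad z_i(x)=a_{i0}+\sum_{j=1}^na_{ij}x_j.$$
The column space of $J$ therefore contains
$$(\partial^\alpha\Psi)(z(x))\prod_{j\in S}x_j\qquad\text{for all }|\alpha|=t,\ |S|\le t.\tag{2}$$

Split the first $r$ bits into $k-1$ groups of $g$ bits. Choose $a$ so that $z_i(x)$ is the integer encoded in binary by the $i$th group. We claim that the functions $(\partial^\alpha\Psi)(z(x))$ with $|\alpha|=t$ are linearly independent.

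Suppose that $R(\partial)\Psi$ vanishes at every $z(x)$, where $R$ is homogeneous of degree $t$. Put $w_i=e^{z_i}$. By induction on the order, $(1+\sum_iw_i)^tR(\partial)\Psi$ is a polynomial in $w$ of degree at most $t$. It vanishes on a grid with $2^g>t$ values in each coordinate, so it is identically zero. For $\sum_iw_i<1$, the series of the logarithm gives
$$0=R(\partial)\Psi=\sum_{\beta\in\mathbb N^{k-1}\setminus\{0\}}\frac{(-1)^{|\beta|-1}(|\beta|-1)!}{\beta!}\,R(\beta)\,w^\beta .$$
Thus $R(\beta)=0$ for all these $\beta$, and $R=0$. This proves the claim.

These $\binom{t+k-2}{k-2}$ functions depend only on the first $r$ bits. A uniformly random set $S$ with $|S|\le t$ meets those bits with probability at most $rt/n\le\frac12$, so at least $N_t/2$ sets avoid them. The functions (2) with such $S$ are tensor products of two independent families, and are therefore independent. The generic rank of $J$ is thus at least $\frac12\binom{t+k-2}{k-2}N_t$.

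By Theorem 3.2(b) and Lemma 2.1, almost every mixture of $k$ products lies outside $\mathcal V_{n,m}$ unless
$$2m+1\ge\frac12\binom{t+k-2}{k-2}\ge\frac{t^{k-2}}{2(k-2)!}.$$
Since $t=\Theta_k(n/\log n)$, the theorem follows. ∎

### C.3 Proof of Theorem 3.5

On $U$ we have $t\le A_\theta\le2t$. By (1),
$$|M_{y,y}|\ge\frac{(t-1)!}{(2t)^t}\ge\frac{(2e)^{-t}}t>12^{-t}.$$
Take $\delta=2^{-n}12^{-t}$. Every matrix entrywise within $\delta$ of $M$ is strictly diagonally dominant, so it has rank $2^n$. For $m<m_*$, the second alternative of Theorem 3.2(a) therefore never holds.

Let $Z=\sum_xA_\theta(x)\le t2^{n+1}$. If some $q\in\mathrm{RBM}_{n,m}$ has $\mathrm{TV}(p_\theta,q)<\tau$, then $Zq\in\mathcal V_{n,m}$ and
$$\|Zq-A_\theta\|_2\le\|Zq-A_\theta\|_1<t2^{n+2}\tau.$$
Apply Theorem 3.2(a) with $\epsilon=t2^{n+2}\tau$. Since $tb\le2n$, we have $t\log(K+1)=O(n\log n)$, and hence $\Lambda=d^{O(d)}$. The probability that such a $q$ exists is at most $d^{C_1d}\tau^{1/t}$ for an absolute constant $C_1$.

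Choose $\tau=d^{-(C_1+1)td}$. The probability is then at most $2^{-d}=2^{-(m+1)(n+1)}$, and its sum over $m\ge1$ is at most $2^{-n}$. The stated bound follows from $d\le4mn$. ∎

## D Proofs for the Simulation

By definition, size is subadditive, is unchanged by flipping input bits, and is zero on affine functions. The set $\{f:\operatorname{size}(f)\le m\}$ is closed.

### D.1 Gating on Level Sets

**Lemma D.1.** *Let $z$ be an integer-valued affine function on $X$, and let $a\le a'$ and $r\ge0$ be integers. Suppose that $f$ agrees with an affine function on $\{z<a\}$, with an affine function on $\{z>a'\}$, and with a function of size at most $r$ on each level set $\{z=c\}$, $a\le c\le a'$. Define*
$$\varphi(z)=r\sum_{c=a}^{a'}(z-c)_++\sum_{c=a}^{a'+1}\big(z-c+\tfrac12\big)_+ .$$
*If $\operatorname{size}(-H\varphi(z))\le M$ for every $H>0$, then $\operatorname{size}(f)\le M+(a'-a+2)(r+1)$.*

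*Proof.* By closedness, we may assume that $f=\ell_c+\sum_{j=1}^r\operatorname{sp}(\ell_{cj})$ exactly on each level set $\{z=c\}$. For any affine $\ell$ and integer $c$, as $H\to\infty$,
$$\operatorname{sp}\big(H(z-c)+\ell\big)=H(z-c)_++\mathbf 1\{z>c\}\,\ell+\mathbf 1\{z=c\}\operatorname{sp}(\ell)+o(1),\tag{3}$$
$$\operatorname{sp}\big(H(z-c+\tfrac12)+\ell\big)=H\big(z-c+\tfrac12\big)_++\mathbf 1\{z\ge c\}\,\ell+o(1).\tag{4}$$
Let
$$f_1=\sum_{c=a}^{a'}\sum_{j=1}^r\Big(\mathbf 1\{z>c\}\,\ell_{cj}+\mathbf 1\{z=c\}\operatorname{sp}(\ell_{cj})\Big).$$
The difference $f-f_1$ agrees with an affine function on each of these level sets and on each of the two outer regions. Telescoping gives affine functions $\ell'$ and $\ell_c'$ with
$$f-f_1=\ell'+\sum_{c=a}^{a'+1}\mathbf 1\{z\ge c\}\,\ell_c'.$$
Use one unit (3) for each $\ell_{cj}$ and one unit (4) for each $\ell_c'$. Together with $\ell'$, these at most $(a'-a+2)(r+1)$ units compute $f+H\varphi(z)+o(1)$. Add $-H\varphi(z)$, which has size at most $M$, and let $H\to\infty$. ∎

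### D.2 Proof of Theorem 4.1

**1. Functions of a Bit Count.** On two bits, $\operatorname{sp}(w(x_i-x_j))$ equals an affine function minus $2\log\cosh(w/2)\,x_ix_j$. Hence $\operatorname{size}(-Hx_ix_j)\le1$ for every $H>0$.

Let $z=\sum_{i\in S}x_i$ and let $f$ be any function of $z$. Apply Lemma D.1 with $a=1$, $a'=n-1$ and $r=0$. For $z\in\{0,\dots,n\}$ we have $\varphi(z)=z^2/2$, so $\operatorname{size}(-H\varphi(z))\le\binom n2$. Therefore
$$\operatorname{size}(f)\le\binom n2+n\le n^2 .$$

**2. Truncating the Weights.** By subadditivity, it suffices to treat one term $\mathbf 1\{\ell>0\}\ell'$ with a nonconstant indicator. Every threshold function on $X$ has a representation with integer coefficients of absolute value $2^{O(n\log n)}$ (Muroga, 1971). After flipping input bits, we may write the indicator as $\mathbf 1\{z_0>0\}$, where
$$z_0=\sum_{i=1}^nw_ix_i-w_0,\qquad w_0,\dots,w_n\in\{0,\dots,2^L-1\},\qquad L=O(n\log n).$$
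For $0\le s\le L$, put
$$z_s=\sum_{i=1}^n\lfloor w_i/2^s\rfloor x_i-\lfloor w_0/2^s\rfloor.$$
Then $z_L=0$ and $z_s=2z_{s+1}+v_s$. Here $v_s$ is the sum of a subset of the bits, minus either $0$ or $1$. In particular, $|v_s|\le n$.

**3. Induction on the Digits.** Call $\psi:\mathbb Z\to\mathbb R$ *tame* if it is affine on the integers below $-n$ and affine on the integers above $n$. We claim that every tame $\psi$ satisfies
$$\operatorname{size}(\psi(z_s))\le(L-s)(2n+2)(n^2+1).\tag{5}$$
For $s=L$, the function is constant. Assume (5) for $s+1$, and apply Lemma D.1 to $f=\psi(z_s)$ with $z=z_{s+1}$, $a=-n$, $a'=n$ and $r=n^2$. Its hypotheses hold for the following reasons.

- If $z_{s+1}>n$ then $z_s>n$, and if $z_{s+1}<-n$ then $z_s<-n$. So $f$ is affine on each outer region.
- On $\{z_{s+1}=c\}$ we have $f=\psi(2c+v_s)$, which has size at most $n^2$ by Step 1.
- The function $\varphi$ of the lemma vanishes on the integers below $-n$ and is affine on the integers above $n$. So $-H\varphi$ is tame, and the induction hypothesis applies to it for every $H$.

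This proves (5).

**4. The Final Gate.** Apply Lemma D.1 to $\mathbf 1\{z_0>0\}\ell'$ with $z=z_0$, $a=a'=0$ and $r=0$. The function $-H\varphi$ is again tame. By (5), the size is at most $L(2n+2)(n^2+1)+2=O(n^4\log n)$. ∎

### D.3 Proof of Corollary 4.2

**(a)** The first statement is Theorem 4.1 with constant $\ell_j'$. For the converse, approximate $f$ within $\epsilon/2$ by $\ell_0+\sum_{j\le m}\operatorname{sp}(\ell_j)$. The function $\ell_0$ is a threshold sum of size at most $n+1$. For each unit, write
$$\operatorname{sp}(\ell)=\ell\,\mathbf 1\{\ell>0\}+\log(1+e^{-|\ell|}).$$
The first term is a linear combination of the $n+1$ threshold functions $\mathbf 1\{\ell>0\}$ and $x_i\mathbf 1\{\ell>0\}$.

The second term lies in $(0,1)$. Round it down to a multiple of $\epsilon/(2m)$. The result is a combination of at most $2m/\epsilon$ indicators of intervals in $\ell$, and each of these is a difference of two threshold functions. Summing over the units gives total error at most $\epsilon$ and size $O(mn+m^2/\epsilon)$.

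**(b)** Circuit evaluation is in $\mathsf P$, and fixing inputs preserves threshold sums. Under the hypothesis, each output bit of the given circuit is therefore a threshold sum of size $S^{O(1)}$. The computed value $\tilde f$, written in two's complement, is a linear combination of these bits. By Theorem 4.1, $S^{O(1)}$ hidden units represent $\tilde p\propto e^{\tilde f}$.

Let $p$ be the normalization of $P$. Since $|\tilde f-\log P|\le\tau$, we have $\tilde p\ge e^{-2\tau}p$ pointwise. Hence $\mathrm{TV}(p,\tilde p)\le1-e^{-2\tau}\le2\tau$. ∎
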